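# DualTA: An Online Spread Lemma and the Attacker's Dilemma in Traffic Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified traffic classifiers tolerate a few dummy packets, but an attacker can send any number. CertTA proposes to add an anomaly detector, so that both small and large perturbations are caught. We determine when such a dilemma exists, up to a polylogarithmic factor in the benign packet rate. Flows are subsets of $N$ time-ordered slots, the malicious class is an arbitrary known distribution, and benign traffic is described by bounds on its packet rates.

For every class, we construct a detector with false positive rate at most $\alpha$ whose certificates cover any number of insertions. If the benign rate is raised by a factor $O(\alpha^{-1}\log^5(N/\beta))$, then an attacker hides the uncertified flows from *every* detector, up to error $\beta$. This attacker works in real time and neither delays nor drops a packet. The main tool is an online spread lemma: a spread random set, revealed slot by slot, can be covered as it arrives, except with probability $\beta$, by a set with an exact product law. We also prove that the rate loss must be $\Omega((\log N/\log\log N)^2)$, which exceeds the logarithmic loss of the offline lemma.

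These constructions need not be efficient. For hidden Markov classes we give an efficient variant with rate gap $12/\varepsilon$, in which the attacker may drop about $\varepsilon n$ packets from flows of at most $n$ packets.

## 1 Introduction

Adversarial flows defeat traffic classifiers by inserting, padding and delaying packets. Randomized smoothing [2] provides provable protection [3, 4], and CertTA of Yan et al. [1] certifies these perturbations jointly. Its insertion budget is small, however. When $d$ of $n$ packets are sampled, certifying $r$ insertions requires $\binom nd/\binom{n+r}d\ge 1/2$, which forces $r\le n/d$. At the sampling rates used in [1], this is at most ten packets.

Yan et al. therefore suggest that an anomaly detector should catch whatever exceeds the certificate, and they support this dilemma with experiments. Whether it holds against all attackers depends on *mimicry*. If malicious packets can be embedded in a flow with exactly the benign distribution, no detector helps. Moreover, practical attacks operate on live traffic [5, 6], so the attacker must choose its dummy packets without seeing its own future packets.

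We present DualTA, a construction that produces a certified detector together with a matching real-time attack.

**Contributions.** Our results hold in the slot model of § 2, for a known malicious distribution.

(i) *An online spread lemma (Theorem 1).* Suppose a random set contains each fixed set $S$ with probability at most $\kappa^{|S|}$. Then it can be covered online, except with probability $\beta$, by an exactly i.i.d. set of density $O(\kappa\log^5(N/\beta))$. The spread lemma behind the fractional Kahn–Kalai theorem [7, 8] chooses its embedding with the whole set in view.

(ii) *Certification or mimicry (Theorem 2).* Every class has a signature detector, certified against unlimited insertion, with the following property. Once benign rates are higher by a factor $O(\alpha^{-1}\log^5(N/\beta))$, no detector improves on its certified detection rate by more than that detector's own false positive rate plus $\beta$, even against real-time attackers. Delay, reordering and padding are covered at an additional explicit loss.

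(iii) *The price of real time (Corollary 1 and Theorem 4).* For insertion attacks, foresight saves at most a factor $O(\log^5(N/\beta))$ in the rate of the cover traffic. For some classes it saves $\Omega((\log N/\log\log N)^2)$.

(iv) *An efficient variant (Theorem 3).* If the attacker may drop about $\varepsilon n$ packets, the rate gap for insertion attacks is $12/\varepsilon$. For an $s$-state hidden Markov class, both sides use $O(s^2)$ arithmetic operations per slot, given the benign conditional rates.

## 2 Problem Space and Motivation

**Flows.** A *slot* is a time tick together with packet metadata, such as size and direction. The slots form a set $V=\{1,\dots,N\}$, ordered by time and then by size. A flow is a subset $x\subseteq V$, with indicator bits $x_v$ and prefixes $x_{\le v}$. For a vector $\kappa$, write $\kappa^S=\prod_{v\in S}\kappa_v$. The random set $\mathrm{Ber}(p)$ contains each $v$ independently with probability $p_v$. It is the discrete analogue of Poisson traffic.

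**Malicious and Benign Traffic.** The malicious class is any distribution $P$ on flows of at most $n$ packets. A benign source is a distribution $Q$ with conditional rates $\pi_v=Q(Y_v=1\mid Y_{<v})$.

- $Q$ has *ceiling* $\lambda$ if $Q(S\subseteq Y)\le\lambda^S$ for all $S$. This holds whenever $\pi_v\le\lambda_v$ always.
- $Q$ has *floor* $p$ if $\pi_v\ge p_v$ always.

Benign traffic may thus have arbitrary memory within these bounds.

**Assumptions and Threat Model.** Each slot $u$ that $P$ uses has a set $\mathcal A(u)$ of legal destinations, none of which precedes $u$. A flow $y$ is an *attack* on $x$ if there is an injection $\phi:x\to y$ with $\phi(u)\in\mathcal A(u)$ for all $u$. An attack therefore delivers every packet and may add any number of dummies. The *insertion model* is the case $\mathcal A(u)=\{u\}$.

An attack strategy is *real-time* if $y_v$ depends only on $x_{\le v}$ and on private coins. It is *offline* if it may read all of $x$ first. A detector is any rule that flags or passes a flow.

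**The Effective Ceiling.** Fix a probability distribution $\psi(\cdot\mid u)$ on each $\mathcal A(u)$. We assume that $\psi$ is the identity or that all its entries are at most $1/(2n)$. With the empty maximum equal to zero, define

$$k(t,v)=\max_{u:\,v\in\mathcal A(u)}\psi(t\mid u),\qquad \hat\lambda_t=\sum_v k(t,v)\lambda_v .$$

In the insertion model, $\hat\lambda=\lambda$. For two further examples, suppose that the rates $\lambda$ are positive and depend only on packet size.

- *Delay and reordering.* Each packet may be delayed by up to $\Delta\ge2n$ ticks. Taking the delay uniform gives $\hat\lambda\le2\lambda$.
- *Unlimited padding as well.* Let $\Lambda_s=\sum_{s'\ge s}\lambda_{s'}$, and pad size $s$ to $s'\ge s$ with probability $\lambda_{s'}/\Lambda_s$. Then
$$\hat\lambda_s\le 2\lambda_s\sum_{s'}\frac{\lambda_{s'}}{\Lambda_{\min(s,s')}}\le2\lambda_s\Big(1+\ln\frac{\Lambda_1}{\Lambda_s}\Big).$$

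**Design Goal.** We seek a detector that works under the ceiling $\lambda$, and a real-time attack that hides everything it fails to certify under a floor not much larger than $\hat\lambda$.

## 3 Workflow of DualTA

DualTA proceeds in four steps.

(i) A linear program assigns weights to packet signatures. The flows that these signatures fail to certify form a spread family.

(ii) A *covering mechanism* embeds most packets of such a flow in exactly Bernoulli traffic. It sets aside the packets that an observer could predict.

(iii) A *masking mechanism* adds independent dummies, after which the packets set aside are again unpredictable from the output.

(iv) Steps (ii) and (iii) are repeated in logarithmically many layers, which all run simultaneously as the flow arrives.

The masking step is what the online setting requires. Offline proofs arrange that the uncovered packets remain spread given the traffic already generated. Online, these packets are precisely the predictable ones, so that property has to be restored.

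## 4 Certification and Mimicry by DualTA

### 4.1 Preliminary of Spread Distributions

A random set $X$ is *$\kappa$-spread* if $\mathbb P(S\subseteq X)\le\kappa^S$ for all $S$. For scalar $\kappa$ and $|X|\le n$ with $n\ge2$, the spread lemma says that $\mathrm{Ber}(C\kappa\log n)$ contains a set in the support of $X$ with probability at least $0.9$ [8, 10]. We do not use this lemma.

We will use the following *top-up*. Suppose $U\sim\mathrm{Ber}(p)$ is generated online and $Q$ has floor $p$. At slot $v$, compute $\pi_v$ from the output so far. Emit a packet if $U_v=1$, and otherwise emit one with probability $(\pi_v-p_v)/(1-p_v)$. Since $U_v$ is independent of the earlier output, the result has law exactly $Q$ and contains $U$.

### 4.2 Covering and Masking Mechanisms

**Lemma 1 (covering).** *Let $R$ be a random subset of $V$. Let $z\in(0,1/12)^V$ and $a=12z$, and define*

$$G(x)=\mathbb E\prod_{v\in x\cap R}z_v^{-1}.$$

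*There is a procedure that outputs a set $W$ and a residual $R'\subseteq R$ with $R\setminus R'\subseteq W$. Its step at slot $v$ uses only $R_{\le v}$, the law of $R_{\le v}$, and its coins up to slot $v$. It has the following properties.*

*(a) $W\sim\mathrm{Ber}(a)$, and for each $v$, $W_{\ge v}$ is independent of $(W_{<v},R'_{\le v})$.*

*(b) $\mathbb E|R'|\le\mathbb E\ln G(R)$. For every $\beta\in(0,1)$, we have $|R'|\le\ln G(R)+3\ln(1/\beta)$ with probability at least $1-2\beta$.*

*(c) If $R$ is $\kappa$-spread with $\kappa\le z$, then $\ln G(x)\le\sum_{v\in x}\kappa_v/z_v$, and for all $S,T$,*

$$\mathbb P(S\subseteq R',\ T\subseteq W)\le\kappa^S(2a)^T .$$

*Proof.* Draw $Z\sim\mathrm{Ber}(z)$ and uniform variables $\eta_v\in[0,1]$, all independent of each other and of $R$. The procedure maintains private observations $O_v$ and the predictions

$$b_v=\mathbb P(R_v=1\mid O_{<v}).$$

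On histories of probability zero, set $b_v=0$. Call slot $v$ *heavy* if $b_v>11z_v$, and *light* otherwise.

- At a light slot, set $O_v=R_v\vee Z_v$ and $R'_v=0$. Given $O_{<v}$, the probability that $O_v=1$ is $c_v=z_v+(1-z_v)b_v\le a_v$. Set $W_v=1$ exactly when $O_v=1$ or $\eta_v\le(a_v-c_v)/(1-c_v)$.
- At a heavy slot, set $O_v=R'_v=R_v$. Set $W_v=1$ exactly when $\eta_v\le a_v$.

(a) The observations do not depend on $\eta$. In both cases, $W_v$ is therefore Bernoulli with mean $a_v$ given $(O_{<v},\eta_{<v},R'_v)$. These variables determine $(W_{<v},R'_{\le v})$. Applying this at $v,v+1,\dots$ proves (a).

(b) Put $\rho_v(1)=z_v$. Put $\rho_v(0)=1-z_v$ at light slots and $\rho_v(0)=1$ at heavy slots. Let $\ell_v$ be the conditional probability of the observed value $O_v$ given $O_{<v}$, divided by $\rho_v(O_v)$. Let $\Gamma=\prod_v\ell_v$.

We first bound $\Gamma$ from above. Expand the probability of the whole observation over the possible values $r$ of $R$. After division by $\rho_v(O_v)$, a slot $v\in r$ contributes $O_v/z_v$. A slot $v\notin r$ contributes $1$ if it is light and $1-O_v$ if it is heavy. Since $O_v\le R_v\vee Z_v$,

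$$\Gamma\le\sum_r\mathbb P(R=r)\prod_{v\in r}\frac{R_v\vee Z_v}{z_v}.$$

Averaging over $Z$ gives

$$\mathbb E[\Gamma\mid R]\le G(R).\tag{1}$$

Next consider $\mathbb E[e^{R'_v/2}\ell_v^{-1/2}\mid O_{<v}]$. At a light slot it equals

$$\sqrt{c_vz_v}+\sqrt{(1-c_v)(1-z_v)}\le1 .$$

At a heavy slot we have $b_v>11z_v>4ez_v$, so it equals

$$\sqrt{e\,b_vz_v}+\sqrt{1-b_v}\le\frac{b_v}2+1-\frac{b_v}2=1 .$$

Multiplying over the slots gives

$$\mathbb E\exp\big((|R'|-\ln\Gamma)/2\big)\le1.\tag{2}$$

Jensen's inequality, applied to (2) and (1), gives $\mathbb E|R'|\le\mathbb E\ln\Gamma\le\mathbb E\ln G(R)$. By Markov's inequality, each of the events $|R'|>\ln\Gamma+2\ln(1/\beta)$ and $\Gamma>G(R)/\beta$ has probability at most $\beta$.

(c) Expanding the product gives

$$G(x)\le\sum_{S\subseteq x}\frac{\mathbb P(S\subseteq R)}{z^S}\le\prod_{v\in x}\Big(1+\frac{\kappa_v}{z_v}\Big).$$

Let $Z'=Z\cup\{v:\eta_v\le a_v\}$. This is a Bernoulli set with rates at most $13z$, independent of $R$. We have $W\subseteq R\cup Z'$. We also have $W\cap R'\subseteq Z'$, because every slot of $R'$ is heavy. So if $S\subseteq R'$ and $T\subseteq W$, then some $T_1\subseteq T\setminus S$ satisfies $S\cup T_1\subseteq R$ and $T\setminus T_1\subseteq Z'$. The probability of this is at most

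$$\sum_{T_1\subseteq T\setminus S}\kappa^{S\cup T_1}(13z)^{T\setminus T_1}\le\kappa^S(14z)^T\le\kappa^S(2a)^T.\qquad\square$$

The next lemma shows that independent dummies nearly erase what $W$ reveals about the residual. It is a form of global hypercontractivity [12, 13]. A complete proof is in § A.

**Lemma 2 (masking).** *Let $q\ge2$ be an even integer, let $\sqrt K\ge32q$, and let $0<Ka_v\le1/2$ for all $v$. Let $W\sim\mathrm{Ber}(a)$, and let $Y\sim\mathrm{Ber}(Ka)$ be the union of $W$ with an independent Bernoulli set. Suppose that $h:2^V\to[0,B]$ satisfies*

$$\mathbb E\big[h(W)\mathbf 1_{T\subseteq W}\big]\le(2a)^T\quad\text{for all }T\subseteq V.$$

*Then*

$$\big\|\,\mathbb E[h(W)\mid Y]-\mathbb Eh(W)\,\big\|_q\le\frac{32q}{\sqrt K}\,B^{1/q}.$$

### 4.3 Derivation of the Online Spread Lemma

For the rest of § 4, fix $\beta\in(0,1)$, and put $L=\lceil\ln(4N/\beta)\rceil\ge2$ and $C_0=2\cdot10^7$.

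**Theorem 1.** *Let $X\subseteq V$ be $\kappa$-spread, and let $Q$ have floor $\min\{1,C_0L^5\kappa\}$, taken coordinatewise. There is an algorithm that computes each $Y_v$ from $X_{\le v}$ and independent coins, such that $Y$ has law exactly $Q$ and $\mathbb P(X\not\subseteq Y)\le\beta$.*

*Proof.* **Setup.** Slots with floor $1$ are always occupied under $Q$. Slots with $\kappa_v<e^{-L}$ meet $X$ with total probability at most $Ne^{-L}\le\beta/4$. We leave both kinds to the final top-up and restrict $X$ to the other slots. Put

$$z=9\kappa,\qquad a=12z,\qquad K=(400L^2)^2 .$$

Then $LKa_v\le C_0L^5\kappa_v<1$, so $Ka_v\le1/2$.

Set $R^1=X$. For $j=1,\dots,L$, write $\mathbf Y^j=(Y^1,\dots,Y^{j-1})$. Apply Lemma 1 with fresh coins to the conditional law of $R^j$ given *all* of $\mathbf Y^j$. This produces $W^j$ and a residual $R^{j+1}$. Add an independent mask to $W^j$ to obtain $Y^j\sim\mathrm{Ber}(Ka)$.

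Part (a) of Lemma 1 does not require spreadness. Hence $Y^1,\dots,Y^L$ are exactly independent copies of $\mathrm{Ber}(Ka)$. Their union is a Bernoulli set with rates at most $LKa$, and it contains $X\setminus R^{L+1}$. We top it up to $Q$. It remains to show that the construction is online and that $R^{L+1}$ is usually empty.

**The construction is online.** We prove by induction on $j$ that, for every $v$,

$$\mathbf Y^j_{\ge v}\ \text{ is independent of }\ (\mathbf Y^j_{<v},\,R^j_{\le v}).\tag{3}$$

This is vacuous for $j=1$. Suppose it holds for $j$. Then the conditional law of $R^j_{\le v}$ given $\mathbf Y^j$ depends only on $\mathbf Y^j_{<v}$. By Lemma 1, the pair $(Y^j_{\le v},R^{j+1}_{\le v})$ is therefore a function of $\mathbf Y^j_{<v}$, $R^j_{\le v}$ and the coins of layer $j$. In particular, layer $j$ runs online.

It also follows that

$$H=(\mathbf Y^j_{<v},\,Y^j_{<v},\,R^{j+1}_{\le v})$$

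is independent of $\mathbf Y^j_{\ge v}$. By Lemma 1(a) and the independence of the mask, $Y^j_{\ge v}$ keeps its product law given $(H,\mathbf Y^j_{\ge v})$. Thus $(\mathbf Y^j_{\ge v},Y^j_{\ge v})$ is independent of $H$, which is (3) for $j+1$.

**The residual stays spread.** Put $\kappa^{(j)}=e^{(j-1)/L}\kappa$. Let $\mathcal G_j$ be the event that, for every $i\le j$, the conditional law of $R^i$ given $\mathbf Y^i$ is $\kappa^{(i)}$-spread. This event is determined by $\mathbf Y^j$, and $\mathcal G_1$ always holds.

Fix $j\le L$ and condition on a value of $\mathbf Y^j$ in $\mathcal G_j$. For a set $S$ of size $s\ge1$, define

$$h(W^j)=\frac{\mathbb P(S\subseteq R^{j+1}\mid W^j)}{(\kappa^{(j)})^S}.$$

Since $\kappa_v\ge e^{-L}$, we have $h\le e^{Ls}$. By Lemma 1(c), $h$ satisfies the hypothesis of Lemma 2, and $\mathbb Eh\le1$. Because the mask is independent,

$$h':=\mathbb E[h\mid Y^j]=\frac{\mathbb P(S\subseteq R^{j+1}\mid Y^j)}{(\kappa^{(j)})^S}.$$

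Apply Lemma 2 with $q=4L\min(s,L)$. Then $32q/\sqrt K=0.32\min(s/L,1)$. By Markov's inequality for the $q$-th moment, except with probability $e^{-3Ls}$,

$$h'\le1+0.32\min(s/L,1)\,e^{4Ls/q}=1+0.32\min(s/L,1)\,e^{\max(1,s/L)}\le e^{s/L}.$$

The last step uses $0.32e<1$ when $s\le L$, and $0.68e>1$ when $s\ge L$.

If this bound holds for every $S$, then $\mathcal G_{j+1}$ holds. A union bound over the sets $S$ and the layers gives

$$\mathbb P(\mathcal G_L\text{ fails})\le L\sum_{s\ge1}N^se^{-3Ls}\le2LNe^{-3L}\le\beta/4 .$$

**The residual shrinks.** On $\mathcal G_j$ we have $\kappa^{(j)}_v/z_v\le e/9<1/e$. Parts (b) and (c) of Lemma 1 give

$$\mathbb E\big[|R^{j+1}|\mathbf 1_{\mathcal G_j}\big]\le e^{-1}\,\mathbb E\big[|R^j|\mathbf 1_{\mathcal G_j}\big].$$

The events $\mathcal G_j$ decrease, so $\mathbb E[|R^{L+1}|\mathbf 1_{\mathcal G_L}]\le Ne^{-L}\le\beta/4$. The three failure probabilities sum to less than $\beta$. $\square$

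### 4.4 Derivation of the Dichotomy

For nonempty $T\subseteq V$, define two weighted counts, each a sum over injections $\iota$:

$$m_T(x)=\sum_{\iota:T\to x}\ \prod_{t\in T}\psi(t\mid\iota(t)),\qquad \bar m_T(y)=\sum_{\iota:T\to y}\ \prod_{t\in T}k(t,\iota(t)).$$

A *signature detector* has weights $g_T\ge0$ and flags $y$ when $\sum_Tg_T\bar m_T(y)\ge1$. In the insertion model, both counts equal the indicator that the flow contains $T$. The detector then adds up the weights of the packet subsamples that it sees.

**Theorem 2.** *For every class $P$, every $\lambda$, and every $\alpha\in(0,1)$, there are a signature detector $D^*$ and a set $\mathcal C$ of certified flows with the following properties.*

*(i) $D^*$ flags every attack on every flow in $\mathcal C$. Its false positive rate is at most $\alpha$ under every source with ceiling $\lambda$.*

*(ii) For every source $Q$ with floor $\min\{1,2C_0L^5\hat\lambda/\alpha\}$, there is a real-time attack strategy such that, for $X\sim P$ and every detector $D$,*

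$$\mathbb P(D\text{ flags the attacked flow})\le P(\mathcal C)+Q(D\text{ flags})+\beta .$$

*Proof.* If $y$ is an attack on $x$ through $\phi$, then $k(t,\phi(u))\ge\psi(t\mid u)$. Composing each injection with $\phi$ gives the first inequality below. The second follows from the definition of a ceiling:

$$m_T(x)\le\bar m_T(y),\qquad\mathbb E\,\bar m_T(Y)\le\hat\lambda^T\ \text{ if $Y$ has ceiling }\lambda.\tag{4}$$

Define a real-time relocation $x\mapsto\tilde X$ as follows. In order of arrival, send each packet $u$ to a slot drawn from $\psi(\cdot\mid u)$, conditioned on that slot being unused. By our assumption on $\psi$, the conditioning at most doubles any probability. Hence

$$\mathbb P(T\subseteq\tilde X\mid X=x)\le2^{|T|}m_T(x).\tag{5}$$

Consider the linear program, with $x$ ranging over the support of $P$,

$$\max\sum_x\omega_x\quad\text{subject to}\quad0\le\omega_x\le P(x),\qquad\sum_x\omega_xm_T(x)\le\hat\lambda^T/\alpha\quad(T\ne\emptyset).$$

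Its value is at most $1$. Its dual has variables $g_T,\zeta_x\ge0$ and reads

$$\min\ \sum_Tg_T\hat\lambda^T/\alpha+\sum_xP(x)\zeta_x\quad\text{subject to}\quad\sum_Tg_Tm_T(x)+\zeta_x\ge1 .$$

Take optimal solutions of both programs. Let $D^*$ use the weights $g$, and put

$$\mathcal C=\Big\{x:\sum_Tg_Tm_T(x)\ge1\Big\}.$$

Strong duality gives $\sum_Tg_T\hat\lambda^T\le\alpha$. Part (i) now follows from (4) and Markov's inequality.

If $x\notin\mathcal C$, then $\zeta_x>0$, so complementary slackness gives $\omega_x=P(x)$. Let $\hat X=\tilde X$ when $X\notin\mathcal C$, and let $\hat X=\emptyset$ otherwise. By (5) and the primal constraints, $\hat X$ is $(2\hat\lambda/\alpha)$-spread.

Take the algorithm of Theorem 1 for the law of $\hat X$, and define it arbitrarily on impossible histories. The attacker runs this algorithm on $\tilde X$ and sends the union of its output with $\tilde X$. This is always a legal real-time attack, and it does not require knowing whether $X\in\mathcal C$.

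Let $Y$ be the output that the same coins would produce on $\hat X$. Then $Y\sim Q$. Whenever $X\notin\mathcal C$ and $\hat X\subseteq Y$, the attacked flow equals $Y$. The exceptional events have probability at most $P(\mathcal C)+\beta$, which proves (ii). $\square$

**Corollary 1.** *Suppose some offline attack on $P$ has an output law with ceiling $\lambda$. Then, for every $Q$ with floor $\min\{1,2C_0L^5\hat\lambda\}$, some real-time attack has an output law within total variation distance $\beta$ of $Q$.*

*Proof.* By (4), $\mathbb E\,m_T(X)\le\hat\lambda^T$. By (5), $\tilde X$ is then $2\hat\lambda$-spread. Apply Theorem 1 and send $\tilde X\cup Y$. $\square$

## 5 Evaluation of the Bounds

We evaluate DualTA analytically in the insertion model. We show that a small loss of packets permits an efficient construction (§ 5.1), and that a polylogarithmic gap is necessary without such loss (§ 5.2).

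### 5.1 An Efficient Variant

**Theorem 3.** *Let $\varepsilon>0$, suppose that $z=\lambda/\varepsilon$ lies in $(0,1/12)^V$, and define*

$$G(y)=\mathbb E_{X\sim P}\prod_{v\in X\cap y}z_v^{-1},\qquad\theta=\varepsilon n+\ln(1/\alpha).$$

*(i) The detector that flags $y$ when $\ln G(y)\ge\theta$ has false positive rate at most $\alpha$ under every source with ceiling $\lambda$. If $\ln G(x)\ge\theta+r\max_v\ln(1/z_v)$, then it flags every flow that contains all but at most $r$ packets of $x$.*

*(ii) For every $Q$ with floor $12\lambda/\varepsilon$, there is a real-time strategy whose output has law exactly $Q$. With probability at least $1-2\beta$, it drops at most $\ln G(X)+3\ln(1/\beta)$ packets of $X\sim P$.*

*If the bits of $X$ come from an $s$-state hidden Markov model, possibly time-inhomogeneous, both sides use $O(s^2)$ arithmetic operations per slot. The attacker also evaluates $\pi_v$ once per slot.*

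*Proof.* Under the ceiling,

$$\mathbb E\,G(Y)\le\mathbb E_X\sum_{S\subseteq X}\lambda^S/z^S\le(1+\varepsilon)^n\le e^{\varepsilon n}.$$

Markov's inequality bounds the false positive rate. Adding a packet never decreases $G$, and removing packet $v$ multiplies it by at least $z_v$. This proves (i).

Part (ii) is Lemma 1 followed by a top-up. For a hidden Markov model, the forward recursion computes both $G$ and the predictions $b_v$. $\square$

Thus, except with probability $2\beta$, a flow is either certified against unlimited insertion, or is hidden at the higher rate with fewer than $\varepsilon n+\ln(1/\alpha)+3\ln(1/\beta)$ packets dropped.

### 5.2 A Lower Bound for Real-Time Attackers

In the following class, the last packet of each block names a statistical test that the earlier packets tend to fail. An offline attacker knows the test in advance and can compensate for it. A real-time attacker learns it too late.

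**Theorem 4.** *For every sufficiently large integer $K$, there are $N$ with $K=\Theta((\ln N/\ln\ln N)^2)$, a scalar $\kappa$, and a $\kappa$-spread class $P$ with the following properties in the insertion model.*

*(i) Offline attacks can output exactly $\mathrm{Ber}(\kappa)$, and hence also exactly $\mathrm{Ber}(K\kappa)$.*

*(ii) One detector has false positive rate $o(1)$ on $\mathrm{Ber}(K\kappa)$ and flags every real-time attack with probability $1-o(1)$, as $K\to\infty$.*

*Proof.* Put

$$\ell=\lceil200\sqrt K\ln K\rceil,\qquad\kappa=2^{-8\ell},\qquad M=2\ell/\kappa,\qquad\tau=\lceil\ell\sqrt K/2\rceil .$$

There are $2^\ell$ consecutive blocks. Each has $M$ *early* slots followed by $1/\kappa$ *late* slots. Thus $\ln N=\Theta(\ell)$, which gives the stated relation between $K$ and $N$.

**Two binomial estimates.** Let $\sigma$ be uniform on $\{\pm1\}^M$. For $I\subseteq J\subseteq[M]$, define the events

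$$E_I=\{\sigma_i=1\text{ for all }i\in I\},\qquad E_{I,J}=E_I\cap\Big\{\sum_{i\in J}\sigma_i\ge\tau\Big\}.$$

Write $m=|J|$ and $\delta_m=\mathbb P(E_{\emptyset,J})$. Call $J$ *regular* if $K\ell\le m\le4K\ell$.

For $u\in[0,m]$ with the parity of $m$, the standard lower bound on binomial coefficients gives $\mathbb P(\sum_{J}\sigma_i=u)\ge e^{-u^2/m}/(m+1)$. Taking $u\in\{\tau,\tau+1\}$ shows that every regular $J$ satisfies

$$\delta_m\ge e^{-\ell/4-o(\ell)}\ge2^{-\ell/2}.\tag{6}$$

Now let $J$ be regular and let $k=|I|\in[\ell/2,2\ell]$. Given $\sum_J\sigma_i=u\ge\tau$, the probability of $E_I$ is

$$2^{-k}\prod_{j=0}^{k-1}\Big(1+\frac{u-j}{m-j}\Big)\ge2^{-k}\Big(1+\frac1{16\sqrt K}\Big)^{\ell/2}\ge2^{-k}K^3 .$$

Consequently,

$$\mathbb P(E_{I,J})\ge2^{-k}K^3\delta_m\ge2^{-5\ell/2}.\tag{7}$$

**The tests.** Assign a vector $\sigma^w\in\{\pm1\}^M$ to each late slot $w$ of a block, and use the same assignment in all blocks. We require two properties.

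- For all $I\subseteq J$ with $|J|\le4K\ell$, the frequencies of $E_I$ and $E_{I,J}$ among the $\sigma^w$ are within $2^{-3\ell}$ of their probabilities.
- Every $w$ satisfies $|\sum_i\sigma^w_i|\le4\sqrt{\ell M}$.

Independent uniform vectors have both properties with probability $1-o(1)$, by Hoeffding's inequality. For the first, there are $e^{O(K\ell^2)}$ events, each violated with probability at most $2\exp(-2\cdot4^\ell)$. For the second, there are $2^{8\ell}$ vectors, each violating it with probability at most $2e^{-8\ell}$.

Fix such an assignment, and put $A_w=\{i:\sigma^w_i=1\}$. Every probability of at least $2^{-5\ell/2}$ in the first property is then matched by its frequency to within a factor of $2$.

**The class.** Draw $Y^\circ\sim\mathrm{Ber}(\kappa)$ and treat the blocks independently. If $Y^\circ$ has no late packet in a block, leave that block of $X$ empty. Otherwise choose one such packet $w$ uniformly. Let that block of $X$ consist of $w$ and the set $I$ of early packets of $Y^\circ$ that lie in $A_w$.

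Since $X\subseteq Y^\circ$, the class is $\kappa$-spread. An offline attacker samples $Y^\circ$ given $X$, and may then top it up. This proves (i).

**The detector.** In each block, let $J$ be the set of observed early packets. Flag the flow if some $J$ is not regular. In a block with regular $J$, give each observed late packet $w$ the score

$$\mathbf 1\{\sigma^w\in E_{\emptyset,J}\}/\delta_{|J|}.$$

Also flag the flow if the total score is at least $2^\ell K^2$.

Under $\mathrm{Ber}(K\kappa)$, the size of $J$ is binomial with mean $2K\ell$. Some block is irregular with probability at most $2^{\ell+1}e^{-K\ell/4}$. Late packets are independent of $J$, so the expected score of a block is at most $2K$. By Markov's inequality, the false positive rate is at most $2/K+o(1)$.

**Real-time attacks are flagged.** Fix the attacker's coins, and condition on the earlier blocks. The current block of $X$ is nonempty with probability at least $1-1/e$. In that case $w$ is uniform, and $I$ is a $\kappa$-random subset of $A_w$, where $\kappa|A_w|=\ell+o(1)$. So $|I|\in[\ell/2,2\ell]$ with probability at least $1/2$. Condition on such an $I$.

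The attacker's set $J\supseteq I$ is now determined, because it is emitted before the late slots. The posterior probability of $w$ is proportional to

$$\mathbf 1\{I\subseteq A_w\}\,(1-\kappa)^{|A_w|}.$$

Since $\kappa\sqrt{\ell M}=o(1)$, this posterior is within a factor of $2$ of the uniform distribution on $\{w:\sigma^w\in E_I\}$. If $J$ is regular, then (7) gives

$$\mathbb P(\sigma^w\in E_{\emptyset,J}\mid I)\ge\frac12\cdot\frac{\frac12\,2^{-k}K^3\delta_m}{2\cdot2^{-k}}=\frac{K^3\delta_m}8 .$$

Define $\xi=2^{\ell/2}$ if $J$ is irregular. Otherwise let $\xi$ be the score of the malicious late packet, or zero if there is none. By (6), $0\le\xi\le2^{\ell/2}$. Since $2^{\ell/2}\ge K^3$, we have shown that $\mathbb E[\xi\mid\text{earlier blocks}]\ge K^3/16$.

Summed over the blocks, the differences between $\xi$ and its conditional mean have variance at most $2^\ell\cdot2^\ell$. By Chebyshev's inequality, $\sum\xi\ge2^\ell K^3/32\ge2^\ell K^2$ with probability $1-O(K^{-6})$. On this event, either some block is irregular or the total score reaches the threshold. In both cases the flow is flagged. $\square$

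An online cover of $X$ by $Y\sim\mathrm{Ber}(K\kappa)$ with failure probability at most $1/2$ would give the attack $X\cup Y$, contradicting (ii). The best exponent of $\log N$ in Theorem 1 therefore lies between $2$ and $5$.

## 6 Discussion and Related Work

**Certified Traffic Analysis.** BARS [3], RS-Del [4] and CertTA [1] certify bounded perturbations around an arbitrary input, as does more recent smoothing work [22, 23]. They need no model of the traffic. DualTA assumes such a model, and obtains unlimited insertion certificates together with a converse that applies to all detectors. Monotone models are a known way to resist additions [21]. The new point is that the flows missed by a suitable monotone detector can be hidden in real time.

**Spread and Thresholds.** The spread lemma is due to Alweiss, Lovett, Wu and Zhang [7], and to Frankston, Kahn, Narayanan and Park [8]. Park and Pham [9] proved the Kahn–Kalai conjecture, and recent work treats nonuniform rates [16] and subgraph thresholds [17]. These results concern offline containment, and we know of no earlier online version.

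Several ingredients come from this literature. The linear program in Theorem 2 follows Talagrand's duality between spread measures and fractional covers [11]. The likelihood calculation behind (1) follows the planting argument of Mossel, Niles-Weed, Sun and Zadik [10]. The moment inequality and the induction on degree in § A adapt the methods of Keevash, Lifshitz, Long and Minzer [12] and of Keller, Lifshitz and Marcus [13].

**Domination and Mimicry.** Adding independent noise in order to bound conditional probabilities is a classical technique for proving stochastic domination [14, 15]. Theorem 1 assumes only spreadness. Traffic morphing [18] matches packet-size distributions, and covert packet insertion [19] studies how many packets can be added to an existing Poisson stream. Coupling a posterior with an exact cover distribution also underlies the steganography of Schroeder de Witt et al. [20].

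**Limitations.** Theorems 1 and 2 have large constants, and their constructions may take exponential time. Theorem 2 compares benign sources at two different rates, so it does not decide the intermediate range. For strongly clustered benign traffic, the floor and ceiling can be far apart. All constructions assume that $P$ is known, and we report no experiments.

## 7 Conclusion

For benign traffic with bounded rates, we have located the boundary of the attacker's dilemma up to a polylogarithmic factor, at a fixed false positive level. The flows of a malicious class are either certified by a signature detector against unlimited insertion, or can be hidden in real time at a moderately higher benign rate. The underlying online spread lemma loses at most $O(\log^5N)$ at constant failure probability, and must lose $\Omega((\log N/\log\log N)^2)$. The exact exponent, and an efficient attack that drops no packets, remain open.

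## A Supplementary Proof of Lemma 2

Under a product measure $\mathrm{Ber}(p)$, put $\nu_v=p_v(1-p_v)$ and $\chi_U(y)=\prod_{v\in U}(y_v-p_v)$. Every function has an orthogonal expansion $f=\sum_U\hat f(U)\chi_U$. Let $f^{=d}$ be the part with $|U|=d$.

Let $D_T$ take the difference between the values at $y_v=1$ and $y_v=0$, successively for each $v\in T$. Then

$$D_Tf=\sum_{U\supseteq T}\hat f(U)\chi_{U\setminus T},\qquad\|D_Tf\|_2^2=\sum_{U\supseteq T}\hat f(U)^2\nu^{U\setminus T}.$$

Define $\gamma(f)=\max_Tq^{|T|/2}\|D_Tf\|_2$, where $T=\emptyset$ is allowed.

**Step 1: a moment inequality.** We show that under any product measure, if $f=f^{=d}$, then

$$\|f\|_q\le(4\sqrt q)^d\,\gamma(f).\tag{8}$$

Put $\rho=1/(2\sqrt q)$. First take a single coordinate, with $\xi=y-p$ and variance $\nu$. Let $u,w$ be Euclidean vectors. Since $q$ is even, $\|u+tw\|^q$ is a polynomial in $t$. Its coefficient of $t^k$ has absolute value at most $\binom qk\|u\|^{q-k}\|w\|^k$. Also $\mathbb E\xi=0$, and $|\mathbb E\xi^k|\le\nu$ for $k\ge2$. Therefore

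$$
\begin{aligned}
\mathbb E\|u+\rho\xi w\|^q
&\le\|u\|^q+\nu\sum_{k=2}^q\frac{2^{-k}}{k!}\|u\|^{q-k}(\sqrt q\|w\|)^k\\
&\le\|u\|^q+\frac\nu2\Big(q\|u\|^{q-2}\|w\|^2+q^{q/2}\|w\|^q\Big)\\
&\le(\|u\|^2+\nu\|w\|^2)^{q/2}+\nu q^{q/2}\|w\|^q .
\end{aligned}\tag{9}
$$

The second line uses $A^{q-k}B^k\le A^{q-2}B^2+B^q$ for $A,B\ge0$ and $2\le k\le q$. The third uses convexity.

Write $\mathsf T_\rho f=\sum_U\rho^{|U|}\hat f(U)\chi_U$. We claim that every Euclidean-valued $f$ satisfies

$$\mathbb E\|\mathsf T_\rho f\|^q\le\sum_T\nu^Tq^{q|T|/2}\|D_Tf\|_2^q.\tag{10}$$

We induct on the number $N$ of coordinates, the case $N=0$ being trivial. Write $f=u+(y_N-p_N)w$, where $u$ and $w$ do not depend on $y_N$. By (9), the left side of (10) is at most

$$\mathbb E\big\|\mathsf T_\rho(u,\sqrt{\nu_N}\,w)\big\|^q+\nu_Nq^{q/2}\,\mathbb E\|\mathsf T_\rho w\|^q .$$

Apply the induction hypothesis to both terms. For $T\not\ni N$, we have $\|D_T(u,\sqrt{\nu_N}\,w)\|_2=\|D_Tf\|_2$ and $D_Tw=D_{T\cup\{N\}}f$. So the first term gives the summands of (10) with $N\notin T$, and the second gives the others.

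For $f=f^{=d}$, inequality (10) yields

$$\rho^{dq}\|f\|_q^q\le\gamma(f)^{q-2}\sum_T\nu^Tq^{|T|}\|D_Tf\|_2^2=\gamma(f)^{q-2}(1+q)^d\|f\|_2^2\le(1+q)^d\gamma(f)^q .$$

Since $(1+q)^{1/q}\le\sqrt3$ and $2\sqrt3<4$, this proves (8).

**Step 2: the levels of $h$.** Work under $\mathrm{Ber}(a)$. For $T_1\subseteq T$, the hypothesis on $h$ and the bound $a\le1/2$ give

$$\mathbb E[h\mid W\cap T=T_1]\le\frac{(2a)^{T_1}}{a^{T_1}(1-a)^{T\setminus T_1}}\le2^{|T|}.$$

The function $D_Th$ is a signed sum of the $2^{|T|}$ restrictions of $h$ on $T$. Hence $\|D_Th\|_1\le4^{|T|}$ and $\|D_Th\|_\infty\le4^{|T|}B$. Interpolating, with $q'=q/(q-1)$,

$$\|D_Th\|_{q'}\le4^{|T|}B^{1/q}.$$

We prove by induction on $d$, for all $T$ simultaneously, that

$$\|(D_Th)^{=d}\|_2\le A(T,d):=4^{|T|}B^{1/q}(4\sqrt q)^d.\tag{11}$$

Let $f=(D_Th)^{=d}$. For nonempty $U$, the function $D_Uf$ vanishes unless $U\cap T=\emptyset$ and $|U|\le d$. In that case it equals $(D_{T\cup U}h)^{=d-|U|}$. By the induction hypothesis,

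$$q^{|U|/2}\|D_Uf\|_2\le q^{|U|/2}A(T\cup U,d-|U|)=A(T,d).$$

Thus $\gamma(f)\le\max\{\|f\|_2,A(T,d)\}$, and this also holds when $d=0$. Hölder's inequality and (8) give

$$\|f\|_2^2=\langle D_Th,f\rangle\le\|D_Th\|_{q'}\|f\|_q\le A(T,d)\max\{\|f\|_2,A(T,d)\}.$$

This forces $\|f\|_2\le A(T,d)$, which proves (11).

**Step 3: the effect of the mask.** Put $p=Ka$. The pairs $(W_v,Y_v)$ are independent across slots, and $\mathbb E[W_v-a_v\mid Y]=(Y_v-p_v)/K$. Therefore

$$h'(Y):=\mathbb E[h(W)\mid Y]=\sum_UK^{-|U|}\hat h(U)\prod_{v\in U}(Y_v-p_v).$$

Let $h'_d$ be its part of degree $d$ under $\mathrm{Ber}(p)$. We have $p_v(1-p_v)\le Ka_v(1-a_v)$. So for $|T|\le d$,

$$\|D_Th'_d\|_{2}\le K^{-d}K^{(d-|T|)/2}\,\|(D_Th)^{=d-|T|}\|_{2}\le K^{-d/2}A(T,d-|T|),$$

where the first norm is taken under $\mathrm{Ber}(p)$ and the second under $\mathrm{Ber}(a)$. It follows that $\gamma(h'_d)\le B^{1/q}(4\sqrt q/\sqrt K)^d$. By (8),

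$$\|h'_d\|_q\le B^{1/q}\big(16q/\sqrt K\big)^d .$$

Finally, $h'_0=\mathbb Eh$ and $16q/\sqrt K\le1/2$. Summing over $d\ge1$ proves Lemma 2. $\square$
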